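# A SHORT PROOF OF WAGNER'S THEOREM ON DELETED ESTIMATES

Claude

*Autonomous unpublished manuscript*

> Wagner proved that the deleted (leave-one-out) estimate of the error of a symmetric classification rule converges in probability to a constant $R$, provided that the conditional risk does so and that the probability of one more observation changing the decision tends to zero. We give a shorter proof, which compares the estimate with its own preceding value and needs no analysis of pairs of errors. The same proof shows that, for symmetric rules whose conditional risk tends to $R$ in probability, the estimate is consistent if and only if its successive differences tend to zero in probability.

Let $(X,\theta)$ and $Z_i=(X_i,\theta_i)$, $i\ge1$, be independent and identically distributed, with $X$ a random vector and $\theta\in\{0,1\}$ its label. No densities are assumed. A rule is a sequence of measurable $\{0,1\}$-valued functions $\delta_n$. Its decision after $n$ observations and its conditional risk are

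$$\theta(n)=\delta_n(X,Z_1,\dots,Z_n),\qquad L_n=P[\theta(n)\ne\theta\mid Z_1,\dots,Z_n].$$

To estimate the risk from the sample alone, classify each observation by means of the others and count the mistakes:

$$\theta_j(n)=\delta_{n-1}(X_j,Z_1,\dots,Z_{j-1},Z_{j+1},\dots,Z_n),\qquad S_n=\sum_{j=1}^n I_{[\theta_j(n)\ne\theta_j]}.$$

The ratio $S_n/n$ is the *deleted estimate* of Cover [5]. Wagner [12] proved its consistency under conditions (1a) and (1b) below. When the limit $R$ in (1a) is the Bayes risk, this gives a consistent estimate of the Bayes risk.

Wagner's argument, which he attributes to Van Ryzin [11], reduces the theorem to showing that two given observations are both misclassified with probability tending to $R^2$. He introduces two auxiliary decisions, made with both observations removed, and bounds the symmetric difference of the two joint error events. He then factors the new joint probability by conditional independence and passes to the limit in the product.

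The theorem also follows from later finite-sample inequalities, which compare $S_n/n$ with $L_n$ and need no limit $R$. These go back to Rogers and Wagner [9] and Devroye and Wagner [6]; see also [2] and [4]. In Lei's recent account [8, Theorem 2.5], the mean squared error is expanded into three terms, which are compared by relabeling observations. Zou, Rahnama Rad and Maleki [13, Section 2.3] center each error at its own conditional risk. They express the covariance of two errors through a product of deletion differences, and treat the average of the conditional risks separately.

The proof below needs no expansion of the square, no auxiliary decisions and no conditional factorization. Its only ingredients are $L_n$ and the terms of $S_n$ and $S_{n+1}$. By symmetry, the mean squared error of the estimate equals its mixed moment with the error at the newest observation, both centered at $R$. For the *preceding* estimate this mixed moment is small, because the newest observation is an independent test case. It is therefore enough that consecutive estimates be close. That condition is also necessary, so the second assertion below comes with no further work. The first assertion is Wagner's theorem.

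**THEOREM.** *Let each $\delta_n$ be symmetric in $Z_1,\dots,Z_n$, and suppose that, for a constant $R$,*

$$L_n\to R\quad\text{in probability.}\tag{1a}$$

*Then $S_n/n\to R$ in probability whenever*

$$P[\theta(n)\ne\theta(n+1)]\to0.\tag{1b}$$

*More precisely, under symmetry and* (1a), *$S_n/n\to R$ in probability if and only if*

$$\frac{S_{n+1}}{n+1}-\frac{S_n}{n}\to0\quad\text{in probability.}\tag{2}$$

Two examples, not used in the proof, show where condition (2) stands. In both, $\theta$ is a fair coin independent of $X$, so every rule satisfies (1a) with $L_n=R=\frac12$.

**EXAMPLE 1.** Let $\delta_n$ be identically $0$ for even $n$ and identically $1$ for odd $n$. The decision changes at every step, so (1b) fails. But $S_n$ is binomial with parameters $n$ and $\frac12$, so $S_n/n\to\frac12$ in probability and (2) holds. Thus (2) covers rules that (1b) excludes.

**EXAMPLE 2.** Let $\delta_n=\theta_1+\dots+\theta_n \pmod 2$. Rules of this kind are familiar counterexamples for deleted estimates; compare [7]. The rule is symmetric, and for every $j$ we have $\theta_j(n)\ne\theta_j$ exactly when $\theta_1+\dots+\theta_n$ is odd. Hence $S_n/n$ is always $0$ or $1$, and symmetry and (1a) alone do not give consistency.

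**PROOF OF THE THEOREM.** Put $Y_j(n)=I_{[\theta_j(n)\ne\theta_j]}-R$, and let $D_n=S_n/n-R$ be the average of $Y_1(n),\dots,Y_n(n)$. These variables all lie in $[-R,1-R]\subset[-1,1]$. Fix $n\ge2$ and write $Y=Y_{n+1}(n+1)$.

Interchanging $Z_j$ and $Z_{n+1}$ preserves the law of the sample. Since $\delta_n$ is symmetric, it leaves $D_{n+1}$ unchanged and turns $Y_j(n+1)$ into $Y$. Thus $E[D_{n+1}Y_j(n+1)]=E[D_{n+1}Y]$, and averaging over $j\le n+1$ gives $ED_{n+1}^2=E[D_{n+1}Y]$. Also, $D_n$ is a function of $Z_1,\dots,Z_n$, and $E[Y\mid Z_1,\dots,Z_n]=L_n-R$ by the definition of $L_n$. Therefore

$$\begin{aligned}ED_{n+1}^2=E[D_{n+1}Y]&=E[D_n(L_n-R)]+E[(D_{n+1}-D_n)Y]\\&\le E|L_n-R|+E|D_{n+1}-D_n|.\end{aligned}\tag{3}$$

By bounded convergence, (1a) and (2) send the right side to $0$, so $D_n\to0$ in probability. Conversely, $D_n\to0$ in probability plainly implies (2).

It remains to see that (1b) implies (2). We have

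$$(n+1)(D_{n+1}-D_n)=\sum_{j=1}^n\,[Y_j(n+1)-Y_j(n)]+(Y-D_n).$$

The last term is at most $1$ in absolute value. The $j$th summand has absolute value $I_{[\theta_j(n)\ne\theta_j(n+1)]}$, and $(\theta_j(n),\theta_j(n+1))$ has the law of $(\theta(n-1),\theta(n))$, with $X_j$ in the role of $X$. Hence

$$E|D_{n+1}-D_n|\le P[\theta(n-1)\ne\theta(n)]+\frac1{n+1},$$

which tends to $0$ under (1b). $\blacksquare$

**Acknowledgment.** The use of the second moment, and of conditioning to turn an error indicator into a conditional risk, is already in [12]. Multiplying one summand by the whole sum, and then replacing the sum by a version that omits the corresponding observation, is a basic device of Stein's method [10]; see [3] for related moment bounds. The change in a cross-validation estimate under deletion of data also appears in [1], in an argument of Efron–Stein type. What is offered as new, to the best of our knowledge, is the proof of Wagner's theorem through (3) and the resulting criterion (2).
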